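# Some nonlocal boundary conditions produced by a semi-Lagrangian scheme for Hamilton–Jacobi–Bellman equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Warin keeps a semi-Lagrangian step inside the computational domain by moving its points while preserving its mean and variance. We determine what this scheme computes when no boundary values are supplied. Consider a box, a noise that is diagonal and nondegenerate near the boundary, a sufficiently strong inward drift, and $\Delta x=o(h)$. The scheme then converges to the solution of a Bellman equation with nonlocal dynamic boundary conditions: the state sticks to the boundary and leaves it by jumps that do not shrink with the mesh. For smooth solutions and a small noise variance $\varepsilon$, the error due to truncating the domain is $O(\varepsilon^3)$, and this order is sharp. For constant coefficients on a half-line, the one-dimensional condition is the unique member of Feller's family with the smallest low-frequency reflection coefficient.

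## 1 Introduction

We consider the Bellman equation
$$
\partial_tu-\inf_{a\in A}\big(L_au+f_a\big)=0,\qquad u(0,\cdot)=g,\qquad L_a=\tfrac12\operatorname{tr}(\sigma_a\sigma_a^TD^2)+b_a\cdot D, \tag{1}
$$
where $\sigma_a(t,x)$ is a $d\times q$ matrix. There is no zeroth order term. Up to a reversal of time, $u$ is the minimal expected cost of controlling the diffusion with generator $L_a$.

The problem is posed on $\mathbf R^d$, but it is computed on a bounded set $\Omega$, where the points of a semi-Lagrangian scheme [4] may fall outside. There are several remedies.

- Reisinger and Rotaetxe Arto [15] truncate the stencil and change its weights. Error bounds are given in [13]. This requires Dirichlet data.
- Carlini, Picarelli and Silva [5] stop the characteristics at the boundary, and Xu and Yue [18] prove error bounds for such schemes. This also requires Dirichlet data.
- Calzola, Carlini, Dupuis and Silva [3] reflect the points, which imposes an oblique derivative condition.
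- Warin [16, Section 5.1] shortens the offending branch, lengthens the opposite one, and changes the probabilities so that the mean and variance of the step are unchanged. No convergence result is given for this rule.

In the first three methods the boundary condition is chosen first. The last rule mentions no boundary condition, and with a sufficient inward drift, as for mean-reverting processes, it also applies at the boundary nodes. The scheme then runs with no boundary data and has the exact drift and covariance at every node. *Which boundary value problem does it solve?*

We show that it solves a nonlocal one. In dimension one, at a left endpoint $0$, the limit satisfies
$$
\partial_tv(t,0)=\inf_{a\in A}\Big\{\frac{b_a^2}{\sigma_a^2}\Big(v\Big(t,\frac{\sigma_a^2}{b_a}\Big)-v(t,0)\Big)+f_a\Big\}. \tag{2}
$$
Theorem 1 identifies the limit on a box of any dimension, when $\Delta x=o(h)$, the noise is diagonal and nondegenerate near the boundary, and the drift points strongly enough inward. Every face carries its own Bellman equation, with geometrically mixed jumps and an enlarged set of controls.

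This unintended condition turns out to be accurate. For smooth solutions and inward drift, it truncates the domain with an error of third order in the noise variance (Theorem 2 and Proposition 2). For constant coefficients on a half-line, it has the smallest low-frequency reflection among Feller's conditions, whereas the local ones are at most of second order (Theorem 3).

Diffusions that wait at the boundary and then jump inside go back to Feller [9] and Wentzell [17]. Approximations designed to produce them are studied, for example, in [14]. It is also classical that two moments do not determine a diffusion limit unless the jumps vanish [12], as Émery's normal martingales illustrate [7]. The tree of Hull and White [11] matches two moments at its extreme nodes, but these nodes recede to infinity as $h\to0$. Halpern [10] constructs local artificial conditions for small viscosity, the higher ones involving higher derivatives. We know of no earlier identification of the limit of Warin's rule, nor of the extremal property of (2).

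Section 2 defines the limit problem and Section 3 proves convergence. Section 4 studies accuracy and Section 5 gives examples. The comparison principle is proved in the Appendix.

## 2 Notation and comparison result

We write $|\cdot|_0$ for the supremum norm. The function $g$ is continuous. On $[0,T]\times\bar\Omega$, the functions $\sigma_a,b_a,f_a$ are bounded, Lipschitz in $x$ and $\frac12$-Hölder in $t$, with a constant $K$ independent of $a$. Constants $c,C>0$ may change from line to line.

Unless stated otherwise, $\bar\Omega=\prod_{i=1}^d[0,L_i]$. An open *face* $\Gamma$ is obtained by fixing the coordinates $x_i$, $i\in I$, at one of their endpoints, the others ranging over their open intervals. The interior ($I=\emptyset$) and the vertices are faces. For $i\in I$, let $\delta_i(x)$ be the distance to the corresponding hyperplane, $\mathbf n_i$ its inward normal, and $\beta_{a,i}=b_a\cdot\mathbf n_i$.

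**Assumption 1.** We have $q=d$, and $\sigma_a=\operatorname{diag}(\sigma_{a,1},\dots,\sigma_{a,d})$ in a fixed neighbourhood of $\partial\Omega$. There is $\kappa>0$ such that, for all $t$, $a$, $i$,
$$
\sigma_{a,i}\ge\kappa,\qquad \beta_{a,i}L_i\ge d\sigma_{a,i}^2+\kappa\qquad\text{when }x_i\in\{0,L_i\}.
$$

Consider a random sequence $(a_k,\iota_k)$ in $A\times\{1,\dots,d\}$ that uses finitely many controls. We call it *non-anticipating* if each $\iota_k$ is uniform and independent of $((a_j)_{j\le k},(\iota_j)_{j<k})$. A *boundary policy* $\alpha$ is the law of a stationary non-anticipating sequence indexed by $\mathbf Z$. In the scheme, $\iota_k$ will be the column of $\sigma$ used at step $k$.

For $x\in\bar\Gamma$ and $i\in I$, set
$$
\tau_i=\min\{k\ge1:\iota_{-k}=i\},\qquad B_i=\sum_{k=0}^{\tau_i-1}\beta_{a_{-k},i},\qquad
\ell_i=\frac{d\sigma_{a_0,i}^2}{B_i},\qquad \lambda_i=\frac{\sigma_{a_0,i}^2}{\ell_i^2}, \tag{3}
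$$
with all coefficients evaluated at $(t,x)$. The variable $\tau_i$ is geometric with mean $d$. Assumption 1 gives
$$
c\tau_i\le B_i\le K\tau_i,\qquad \ell_i<L_i,\qquad \lambda_i\le C\tau_i^2. \tag{4}
$$
Moreover $\ell_i$ and $\lambda_i/\tau_i^2$ have a modulus of continuity in $(t,x)$ that is independent of the sequence. Since the event $\{\tau_i>k\}$ is independent of $a_{-k}$, stationarity gives
$$
\mathbb EB_i=d\,\mathbb E\beta_{a_0,i}. \tag{5}
$$

Let $L_a^\Gamma$ be $L_a$ with all derivatives in the variables $x_i$, $i\in I$, removed. For a smooth $\varphi$, a number $s$ and a continuous $w$, put
$$
H_\Gamma[\varphi,s,w](t,x)=\inf_\alpha\mathbb E\Big[L^\Gamma_{a_0}\varphi+f_{a_0}+\sum_{i\in I}\lambda_i\big(w(t,x+\ell_i\mathbf n_i)-s\big)\Big].
$$
For fixed $w$, this is continuous in $(t,x,s)$ and in the derivatives of $\varphi$. The limit problem is
$$
\partial_tv=H_\Gamma[v,v(t,x),v]\qquad\text{on }(0,T)\times\Gamma,\quad\text{for every face }\Gamma. \tag{6}
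$$
In the interior this is (1). For $d=1$ we have $\tau_1=1$, and the equation at $0$ is (2).

A bounded upper semicontinuous function $u$ on $[0,T)\times\bar\Omega$ is a *subsolution* if the following holds for every face $\Gamma$. Whenever $\varphi$ is smooth and the restriction of $u-\varphi$ to $(0,T)\times\Gamma$ has a local maximum at $(t,x)$,
$$
\partial_t\varphi(t,x)\le H_\Gamma[\varphi,u(t,x),w](t,x)\qquad\text{for all }w\in C([0,T)\times\bar\Omega)\text{ with }w\ge u.
$$
Supersolutions are defined symmetrically. A solution is a continuous function that is both.

**Proposition 1.** *Under Assumption 1, let $u$ be a subsolution and $v$ a supersolution of (6). If $u(0,\cdot)\le v(0,\cdot)$, then $u\le v$.*

## 3 General discretization

Let $t_n=nh$. Given $y\in\bar\Omega$ and $a\in A$, let $z=y+hb_a(t_n,y)$, and let $\sigma^i$ be the $i$-th column of $\sigma_a(t_n,y)$. The room available along this column is
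$$
\bar s_i^\pm=\sup\{s\ge0:z\pm s\sigma^i\in\bar\Omega\}.
$$
We say that the rule is *defined* if $z\in\bar\Omega$ and $\bar s_i^+\bar s_i^-\ge qh$ for every $i$.

If both $\bar s_i^\pm$ are at least $\sqrt{qh}$, we take $s_i^\pm=\sqrt{qh}$, as in [4]. Otherwise the rule is *active*: the shorter branch stops on the boundary, and the other is determined by $s_i^+s_i^-=qh$. This is the smallest change satisfying Warin's relations, applied to each column. One step leads to the random point
$$
Y=z\pm s_i^\pm\sigma^i\quad\text{with probability}\quad\frac1q\,\frac{s_i^\mp}{s_i^++s_i^-}.
$$
It satisfies
$$
Y\in\bar\Omega,\qquad \mathbb EY=z,\qquad \operatorname{Cov}Y=h\sigma_a\sigma_a^T. \tag{7}
$$

Let $\rho=(h,\Delta x)$. We use a finite set of nodes in $\bar\Omega$ and a reconstruction operator $T_\rho$.

**Assumption 2.** There is a function $\tilde K_h$, tending to $0$ with $h$, with the following property. For every nodal function $w$ and every $x\in\bar\Omega$, there are nodes $x',x''$ within distance $\sqrt d\,\Delta x$ of $x$ such that
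$$
w(x'')-\tilde K_hh|w|_0\le T_\rho w(x)\le w(x')+\tilde K_hh|w|_0 .
$$

This follows from Assumption 1 of [16]. It therefore covers linear interpolation and the truncated Lagrange, spline and Bernstein operators of that paper.

The scheme is, at *all* nodes $y$, boundary nodes included,
$$
v^0(y)=g(y),\qquad v^{n+1}(y)=\inf_{a\in A}\big\{\mathbb E\tilde v^n(Y)+hf_a(t_n,y)\big\},\qquad \tilde v^n=T_\rho v^n. \tag{8}
$$
Since $|v^{n+1}|_0\le(1+\tilde K_hh)|v^n|_0+Kh$, its solutions are uniformly bounded.

Under Assumption 1 the rule is defined for small $h$. Indeed, column $i$ needs attention only when $\delta_i(y)\le C\sqrt h$. In that case
$$
\delta_i(z)\big(L_i-\delta_i(z)\big)\ge\beta_{a,i}h\,(L_i-C\sqrt h)\ge d\sigma_{a,i}^2h .
$$

**Remark 1.** Assumption 1 is close to what the rule itself requires. For diagonal noise, it is defined at a boundary node only if $\beta_{a,i}L_i\ge d\sigma_{a,i}^2$. If a constant column has two nonzero entries, then $\bar s_i^\pm=O(h)$ at some vertex, and the rule is undefined there for small $h$. In such cases [16] resorts to projection or extrapolation, which we do not study. In particular, we make no claim about the numerical tables of [16].

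**Theorem 1.** *Under Assumptions 1 and 2, problem (6) has a unique solution $v\in C([0,T]\times\bar\Omega)$ with $v(0,\cdot)=g$. Along any sequence with $h\to0$ and $\Delta x/h\to0$,*
$$
\max_{t_n\le T}|\tilde v^n-v(t_n,\cdot)|_0\longrightarrow0 .
$$

*Proof.* We use the half-relaxed limits $\bar v,\underline v$ of the nodal values, as in [2]. Following the idea of [16], we treat the reconstruction as a displacement of size $o(h)$. By Assumption 2,
$$
v^{n+1}(y)\le\mathbb Ev^n(Y')+hf_a(t_n,y)+o(h)\qquad\text{for every }a, \tag{9}
$$
$$
v^{n+1}(y)\ge\mathbb Ev^n(Y'')+hf_a(t_n,y)-o(h)\qquad\text{for some }a=a(n,y). \tag{10}
$$
Here $Y',Y''$ are nodes at distance $o(h)$ from $Y$, and all remainders are uniform.

**Step 1: the test function.** Fix a face $\Gamma$ and a continuous $w\ge\bar v$. Suppose that the restriction of $\bar v-\varphi$ to $(0,T)\times\Gamma$ has a local maximum at $(t_0,x_0)$. We may assume that $\varphi$ does not depend on $x_i$, $i\in I$, and that the maximum is zero, strict and global on $[0,T]\times\bar\Gamma$. Pass to a subsequence along which the values at some grid points tending to $(t_0,x_0)$ converge to $\bar v(t_0,x_0)$.

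Let $N-1$ be a uniform bound for $|v^n-\varphi|$. For $\Lambda\ge4N$ and a small $r\le1$, to be chosen in this order, set
$$
\Psi(\delta)=\begin{cases}\Lambda\,(2\delta/r-\delta^2/r^2),&0\le\delta\le r,\\ \Lambda,&\delta\ge r,\end{cases}
\qquad \Phi=\varphi+\sum_{i\in I}\Psi(\delta_i).
$$
The function $\Psi$ is nonnegative, nondecreasing and $2\Lambda/r$-Lipschitz.

Let $v^n(y)-\Phi(t_n,y)$ attain its maximum $m_\rho$ over the grid at $(t_\rho,y_\rho)$. We have $\liminf m_\rho\ge0$. Hence eventually $m_\rho\ge-1$, so that $\Psi(\delta_i(y_\rho))\le N$ and $\delta_i(y_\rho)\le r/4$ for $i\in I$.

At every limit point of $(t_\rho,y_\rho)$ we have $\bar v-\varphi\ge0$. By upper semicontinuity and strictness, these limit points are as close to $(t_0,x_0)$ as we wish when $r$ is small. In particular they avoid $t=0$, $t=T$, and the endpoints of the coordinates $j\notin I$.

**Step 2: the maximum is within $O(h)$ of the face.** Put $B_*=2dK^2/r$. Call $i\in I$ *deep* if $\delta_i(y_\rho)>B_*h$, and *shallow* otherwise. We show that no index is deep. Take one step from $y_\rho$ with any one control for which (9) holds. For small $r$, we have $\beta_{a,i}>0$ and $\sigma_{a,i}\ge\kappa/2$ at $y_\rho$.

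If $i$ is deep, the inward branch of column $i$ has length at most
$$
\max\{K\sqrt{dh},\,dK^2/B_*\}\le r/2
$$
for small $h$. Thus $\delta_i(Y)\in[0,r]$, where $\Psi$ is quadratic. By (7),
$$
\mathbb E\Psi(\delta_i(Y))=\Psi(\delta_i(z))-\frac{\Lambda\sigma_{a,i}^2h}{r^2}\le\Psi(\delta_i(y_\rho))+\frac{2\Lambda Kh}r-\frac{\Lambda\kappa^2h}{4r^2}.
$$

If $i$ is shallow, the rule is active for small $h$. Its inward branch, which we call a *long jump*, has probability
$$
\frac1d\,\frac{\delta_i(z)^2}{\delta_i(z)^2+d\sigma_{a,i}^2h}\le\frac{Ch}{r^2}. \tag{11}
$$
On all other branches, $\delta_i(Y)\le\delta_i(y_\rho)+Kh$.

In (9), we bound the value at $Y'$ by $m_\rho+\varphi+N$ after a long jump, and by $m_\rho+\Phi$ otherwise. By (7), the expected increment of $\varphi$ is $O(h)$. If at least one index is deep, division by $h$ gives
$$
0\le C+\frac{C\Lambda}r+\frac{CN}{r^2}-\frac{\Lambda\kappa^2}{4r^2}+o(1),
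$$
with $C$ independent of $\Lambda$ and $r$. We fix $\Lambda$ large and then $r$ small, so that this is impossible.

Therefore $\delta_i(y_\rho)\le B_*h$ for all $i\in I$, and the limit points of $y_\rho$ lie in $\bar\Gamma$. Strictness of the maximum gives $(t_\rho,y_\rho)\to(t_0,x_0)$ and $m_\rho\to0$. From now on $C$ may depend on $\Lambda$ and $r$.

**Step 3: consistency over $M$ steps.** Fix an integer $M$. Starting from $Y_0=y_\rho$, iterate (9) to obtain nodes $Y_k$ at times $t_\rho-kh$. Step $k$ uses a control $a_k$, which may depend on the past and on extra randomness, and then a fresh uniform column $\iota_k$. Stop after the first long jump or after $M$ steps, and let $\theta$ be the number of steps made. We continue $(a_k,\iota_k)$ up to $k=M-1$ in a non-anticipating way. All remainders below are uniform in the controls, for fixed $M$.

Let $i\in I$. Until a long jump occurs, each step increases $\delta_i$ by $h(\beta_{a_k,i}(t_0,x_0)+o(1))$, and column $i$ then resets it to $o(h)$. The centre $z_k$ of step $k$ therefore satisfies
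$$
\delta_i(z_k)=h\big(B_i^k+o(1)\big),\qquad B_i^k=\sum_{j=k'+1}^k\beta_{a_j,i}(t_0,x_0),
$$
where $k'$ is the last index in $\{0,\dots,k-1\}$ with $\iota_{k'}=i$. If there is no such index, the sum starts at $j=0$ and we add $\delta_i(y_\rho)/h\le B_*$.

By the exact expression in (11), a long jump in direction $i$ at step $k$ has conditional probability
$$
h\Big(\frac{B_i^k}{d\sigma_{a_k,i}}\Big)^2+o(h),
$$
and it lands at $x_0+(d\sigma_{a_k,i}^2/B_i^k)\mathbf n_i+o(1)$. We bound the numerical value at $Y_\theta$ in two cases.

- If no long jump occurs, it is at most
$$
m_\rho+\varphi(t_\rho-Mh,Y_M)+\frac{2\Lambda h}{r}\sum_{i\in I}B_i^{M-1}+o(h).
$$
Here $\mathbb EB_i^{M-1}\le B_*+dK$.
- If the first long jump occurs at step $k$ in direction $i$, then $\bar v\le w$ shows that it is at most
$$
m_\rho+\varphi(t_\rho-\theta h,Y_\theta)+w\Big(t_0,x_0+\frac{d\sigma_{a_k,i}^2}{B_i^k}\mathbf n_i\Big)-\varphi(t_0,x_0)+o(1).
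$$

The function $\varphi$ depends only on coordinates whose increments are $O(\sqrt h)$, and a long jump has probability $O(h)$. Taylor's formula gives
$$
\mathbb E\varphi(t_\rho-\theta h,Y_\theta)-\varphi(t_\rho,y_\rho)=h\sum_{k<M}\mathbb E\big(L^\Gamma_{a_k}\varphi-\partial_t\varphi\big)(t_0,x_0)+o(h).
$$
The numerical value at the starting point is at least $m_\rho+\varphi(t_\rho,y_\rho)$. Combining these estimates, we obtain
$$
M\partial_t\varphi(t_0,x_0)\le\sum_{k<M}\mathbb EG(a_k,B^k)+C+o(1), \tag{12}
$$
where $C$ is independent of $M$ and, with coefficients evaluated at $(t_0,x_0)$,
$$
G(a,B)=L_a^\Gamma\varphi+f_a+\sum_{i\in I}\Big(\frac{B_i}{d\sigma_{a,i}}\Big)^2\Big(w\Big(t_0,x_0+\frac{d\sigma_{a,i}^2}{B_i}\mathbf n_i\Big)-\varphi(t_0,x_0)\Big).
$$

**Step 4: the starting depth is forgotten.** Extend $(a_k,\iota_k)$ to a non-anticipating sequence on $\mathbf Z$. Let $\tau_i^k$ and $\hat B_i^k$ be the variables (3) for the sequence shifted by $k$, and let $\tau^k=\max_{1\le i\le d}\tau_i^k$.

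We have $B^k=\hat B^k$ unless $\tau^k>k$. Both vectors are bounded by $C\tau^k$, and $|G(a,B)|\le C(1+|B|^2)$. The law of $\tau^k$ depends only on $d$. Hence
$$
\sum_{k<M}\mathbb E\big|G(a_k,B^k)-G(a_k,\hat B^k)\big|\le C\sum_{k\ge0}\mathbb E\big[(\tau^0)^2\mathbf 1_{\tau^0>k}\big]=C\,\mathbb E\big[(\tau^0)^3\big]<\infty. \tag{13}
$$

Now draw $(a_k,\iota_k)$ from an arbitrary boundary policy, and select the branches with independent randomness. By stationarity, (12) and (13) give
$$
\partial_t\varphi(t_0,x_0)\le\mathbb EG(a_0,\hat B^0)+C/M+o(1).
$$
Let $\rho\to0$, then $M\to\infty$, and take the infimum over policies. This proves that $\bar v$ is a subsolution.

**Step 5: the supersolution inequality.** Let $\varphi$ touch $\underline v$ from below on a face, and let $w\le\underline v$ be continuous. Inequality (10) is (9) for $-v^n$ and $-f$, for the single control $a(n,y)$. Steps 1–3 therefore apply with these feedback controls, continued by a fixed control after stopping. They give
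$$
M\partial_t\varphi(t_0,x_0)\ge\sum_{k<M}\mathbb EG(a_k,B^k)-C-o(1).
$$

The block $(a_k,\iota_k)_{0\le k<M}$ is non-anticipating and uses finitely many controls. Extend it to $\mathbf Z$ by independent copies. Shifting this sequence by an independent uniform element of $\{0,\dots,M-1\}$ produces a boundary policy. Consequently
$$
\frac1M\sum_{k<M}\mathbb EG(a_k,\hat B^k)\ge H_\Gamma[\varphi,\varphi(t_0,x_0),w](t_0,x_0).
$$
We use (13), let $\rho\to0$ and then $M\to\infty$. Thus $\underline v$ is a supersolution.

**Step 6: conclusion.** Given $x_0\in\bar\Omega$ and $\eta>0$, choose $C_\eta$ with $|g(x)-g(x_0)|\le\eta+C_\eta|x-x_0|^2$. By (7), $\mathbb E|Y-x_0|^2\le|y-x_0|^2+Ch$. Induction using (9) and (10) gives
$$
|v^n(y)-g(x_0)|\le\eta+C_\eta|y-x_0|^2+C'_\eta t_n .
$$
Hence $\bar v(0,\cdot)=\underline v(0,\cdot)=g$, and Proposition 1 gives $\bar v=\underline v$ for $t<T$.

To include $t=T$, extend the coefficients constantly in time and run the argument on $[0,T+1]$. The nodal values converge uniformly to a continuous solution, and by Assumption 2 so do their reconstructions. Uniqueness follows from Proposition 1. ∎

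**Remark 2.** The proof gives no rate of convergence to $v$. The next section compares the scheme directly with a smooth solution of (1).

## 4 Some properties of the artificial boundary condition

### 4.1 Third order accuracy

In this subsection $\Omega$ is either a box, with diagonal $\sigma_a$, or a ball, with arbitrary $\sigma_a$. The noise may be degenerate. We do not identify the limit of the scheme on a ball.

Let $u$ be a classical solution of (1) on $[0,T]\times\bar\Omega$, for instance the restriction of a smooth solution on $\mathbf R^d$. Assume that $\partial_t^2u$ and $D^ku$, $0\le k\le4$, are bounded. Let $M_3$ bound the absolute values of its third derivatives in unit space directions.

**Theorem 2.** *Let $\Omega$ and $u$ be as above, and let Assumption 2 hold with $\tilde K_h\le1$. Suppose that $b_a\cdot\mathbf n\ge3\beta>0$ on the boundary, where $\mathbf n$ is the inward normal, and that every column satisfies $|\sigma_a^i|^2\le\varepsilon$. There are $\varepsilon_0,h_0,C>0$, depending only on $\Omega,K,\beta,q,T$, such that for $0<\varepsilon\le\varepsilon_0$ and $h\le h_0$ the rule is defined and*
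$$
\max_{t_n\le T}|\tilde v^n-u(t_n,\cdot)|_0\le CM_3\,\varepsilon^3+C'\Big(h+\frac{\Delta x}h+\tilde K_h\Big).
$$
*The constant $C'$ depends in addition only on the bounds on $u$. If $M_3=0$, the estimate holds for $h\le1$ whenever the rule is defined, with no other condition on the noise or drift.*

*Proof.* For a box, let $\delta_k$ range over the signed distances to its $2d$ hyperplanes. For the ball $|x|<R$, use the single function $\delta_1=(R^2-|x|^2)/(2R)$. On $\bar\Omega$ we have $|D\delta_k|\le1$ and $\min_k\delta_k\le\operatorname{dist}(\cdot,\partial\Omega)$. Choose $r_0>0$ such that $b_a\cdot D\delta_k\ge2\beta$ where $\delta_k\le r_0$. For small $h$, every centre $z$ satisfies $\delta_k(z)\ge\beta h$ for all $k$.

The product of the two distances from $z$ to the boundary along a column is $R^2-|z|^2\ge2R\beta h$ in the ball. It is at least $\beta hL_i/2$ in the box. Both exceed $q\varepsilon h$ for small $\varepsilon$, so the rule is defined.

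**Size of a step.** Put $\ell=q\varepsilon/\beta$. An unmodified branch has length at most $\sqrt{\ell\beta h}$. If $\beta h>\ell$, the rule is never active, and the argument below applies with no boundary term and with $\chi=0$.

Assume therefore that $\beta h\le\ell$. A lengthened branch has length at most $q\varepsilon h/(\beta h)=\ell$. With $C_0=1+K/\beta$, we get
$$
|Y-z|\le\ell,\qquad\mathbb E|Y-z|^2\le\beta\ell h,\qquad|Y-y|\le C_0\ell,\qquad\mathbb E|Y-y|^2\le C_1\ell h .
$$
The rule can be active only when $y$ lies in the layer $S=\{\min_k\delta_k\le C_0\ell\}$.

**Consistency.** Expand $u(t_n,\cdot)$ at $z$. The first two moments are exact by (7), and the cubic term vanishes for unmodified columns. Hence
$$
\Big|\inf_a\{\mathbb Eu(t_n,Y)+hf_a\}-u(t_{n+1},y)\Big|\le C'h^2+\tfrac16M_3\beta\ell^2h\,\mathbf 1_S(y). \tag{14}
$$

**A barrier.** Let $\psi_k=\exp(-\delta_k/\mu)$, where $\mu=\Lambda\ell$ and $\Lambda\ge C_0$. On the segment from $y$ to $Y$ we have $\psi_k\le e\,\psi_k(y)$. Taylor's formula gives
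$$
\mathbb E\psi_k(Y)-\psi_k(y)\le\frac h\mu\psi_k(y)\Big[-b_a\cdot D\delta_k+\frac{eC_1}2\Big(\frac1\Lambda+\ell|D^2\delta_k|_0\Big)\Big].
$$
Fix $\Lambda$ and then $\varepsilon_0$ so that the second term in the bracket is at most $\beta$, and $C_0\ell\le r_0$. The right-hand side is then:

- at most $-\beta h/(e\mu)$ where $\delta_k\le C_0\ell$;
- nonpositive where $\delta_k\le r_0$;
- at most $(K+\beta)h\mu^{-1}e^{-r_0/\mu}\le Ch$ elsewhere.

Thus $\chi=\frac16e\Lambda M_3\ell^3\sum_k\psi_k$ satisfies, for every control,
$$
\mathbb E\chi(Y)-\chi(y)\le-\tfrac16M_3\beta\ell^2h\,\mathbf 1_S(y)+CM_3\ell^3h. \tag{15}
$$

The functions $u\pm\chi$ are Lipschitz in $x$, uniformly in $\ell$. Each reconstruction therefore costs at most $C'(\Delta x+\tilde K_hh)$. By (14), (15) and induction,
$$
|v^n(y)-u(t_n,y)|\le\chi(y)+t_n\Big[CM_3\ell^3+C'\Big(h+\frac{\Delta x}h+\tilde K_h\Big)\Big].
$$
One more use of Assumption 2 gives the estimate. If $M_3=0$, then (14) follows from (7) alone, and we take $\chi=0$. ∎

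### 4.2 Sharpness

**Proposition 2.** *In Theorem 2, let $\Omega$ be a box. Suppose also that $\sigma_{a,i}\ge\sqrt{\kappa_1\varepsilon}$ and $\partial_i^3u\ge m>0$ everywhere, for all $i$, with $\kappa_1>0$ fixed. For small $\varepsilon$, the limit $v$ of the scheme satisfies*
$$
c\,m\,\varepsilon^3\le|v-u|_0\le CM_3\,\varepsilon^3,
$$
*with $c,C$ independent of $\varepsilon$ and $u$.*

*Proof.* Assumption 1 holds for each small $\varepsilon$, so Theorems 1 and 2 give the upper bound.

At the vertex $0$, equation (6) is an ordinary differential equation with a continuous right-hand side, so it holds classically. Since $\lambda_i\ell_i=B_i/d$, Taylor's formula gives
$$
\lambda_i\big(u(t,\ell_i\mathbf n_i)-u(t,0)\big)\ge\frac{B_i}d\,\partial_iu+\frac{\sigma_{a_0,i}^2}2\,\partial_i^2u+\frac m6\,\sigma_{a_0,i}^2\ell_i .
$$
From $B_i\le K\tau_i$ we get $\mathbb E[\sigma_{a_0,i}^2\ell_i]\ge c\varepsilon^2$ and $\mathbb E\lambda_i\le C/\varepsilon$, for every policy. Sum over $i$, take expectations, and use (5) and (1). This yields
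$$
\partial_t(v-u)(t,0)\ge cm\varepsilon^2-\frac C\varepsilon|v-u|_0 .
$$
Integration over $[0,T]$ gives $(1+CT/\varepsilon)|v-u|_0\ge cmT\varepsilon^2$. ∎

### 4.3 Optimality in dimension one

Consider $\partial_tv=\frac12\sigma^2\partial_x^2v+\beta\partial_xv$ on $x>0$, with constants $\sigma,\beta>0$, and put $\ell=\sigma^2/\beta$. Feller's conditions [9] are
$$
p_2\,\partial_tv(t,0)+p_0\,v(t,0)=p_1\,\partial_xv(t,0)+\int_{(0,\infty)}\big(v(t,y)-v(t,0)\big)\,\nu(dy). \tag{16}
$$
Here $p_0,p_1,p_2\ge0$, the measure $\nu\ge0$ integrates $\min(1,y)$, and these data are not all zero. These are the classical conditions without memory that preserve the maximum principle. Condition (2), with no control and $f=0$, is
$$
p_2=1,\qquad p_0=p_1=0,\qquad\nu=\text{a mass }\beta/\ell\text{ at }\ell. \tag{17}
$$

We measure accuracy by a reflection coefficient, as in [8]. Let $s=i\beta\omega-\sigma^2\omega^2/2$. The wave $e^{st+i\omega x}$ solves the equation on the whole line. For small $\omega>0$, define $\mathcal R(\omega)$ by requiring that the solution
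$$
e^{st}\big(e^{i\omega x}+\mathcal R(\omega)\,e^{-(2/\ell+i\omega)x}\big)
$$
satisfy (16).

**Theorem 3.** *Every condition (16) satisfies*
$$
\liminf_{\omega\downarrow0}\frac{|\mathcal R(\omega)|}{(\ell\omega)^3}\ge\frac1{6(1-e^{-2})}.
$$
*Equality holds if and only if the condition is a positive multiple of (17). If $\nu=0$, then $\liminf_{\omega\downarrow0}|\mathcal R(\omega)|/\omega^2>0$.*

*Proof.* Put $F(k)=p_1k+\int(e^{ky}-1)\,d\nu-p_2s-p_0$. Then $\mathcal R=-F(i\omega)/F(-2/\ell-i\omega)$, and the denominator tends to $-Z$, where
$$
Z=p_0+\frac{2p_1}\ell+\int(1-e^{-2y/\ell})\,d\nu .
$$
If $Z=0$, then $\mathcal R=-1$ and there is nothing to prove. Assume $Z>0$. We have
$$
\operatorname{Re}F(i\omega)=\tfrac12p_2\sigma^2\omega^2-p_0-\int(1-\cos\omega y)\,d\nu,
$$
$$
\operatorname{Im}F(i\omega)=(p_1-p_2\beta)\omega+\int\sin\omega y\,d\nu .
$$
If $\nu=0$, these are both $o(\omega^2)$ along a sequence only if $p_0=p_1=p_2=0$. This proves the last assertion.

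Suppose now that $F(i\omega)=O(\omega^3)$ along a sequence, since otherwise the lower limit is infinite. Then $p_0=0$. Fatou's lemma, applied to the real part, gives $\int y^2d\nu<\infty$. Dominated convergence then gives
$$
\int y^2\,d\nu=p_2\sigma^2,\qquad p_1+\int y\,d\nu=p_2\beta .
$$
Thus $p_2>0$, and we normalize $p_2=1$.

Let $\ell W$ be a random variable whose law has mass $p_1/\beta$ at $0$ and equals $y\,\nu(dy)/\beta$ on $(0,\infty)$. Then
$$
\mathbb EW=1,\qquad \int y^3d\nu=\beta\ell^2\,\mathbb EW^2,\qquad Z=\frac\beta\ell\,\mathbb E\zeta(W),\qquad\text{where }\zeta(w)=\int_0^2e^{-\theta w}\,d\theta .
$$
Since $|\operatorname{Im}F(i\omega)|=\int(\omega y-\sin\omega y)\,d\nu$, Fatou's lemma gives
$$
\liminf_{\omega\downarrow0}\frac{|\mathcal R(\omega)|}{(\ell\omega)^3}\ge\frac{\mathbb EW^2}{6\,\mathbb E\zeta(W)}. \tag{18}
$$
In particular $\mathbb EW^2<\infty$.

The function $\zeta''$ is decreasing. Therefore the quotient
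$$
\frac{\zeta(w)-\zeta(1)-\zeta'(1)(w-1)}{(w-1)^2}=\int_0^1(1-\theta)\,\zeta''\big(1+\theta(w-1)\big)\,d\theta
$$
is largest at $w=0$, where it equals $4e^{-2}$. This is less than $\zeta(1)=1-e^{-2}$. Hence
$$
\mathbb E\zeta(W)\le\zeta(1)+4e^{-2}\operatorname{Var}W\le\zeta(1)\,\mathbb EW^2,
$$
and the last inequality is strict unless $W=1$ almost surely, which is (17). Together with (18), this proves the bound and the necessity of (17) for equality.

Finally, for (17) we have $|F(i\omega)|\sim\beta\ell^2\omega^3/6$ and $Z=(\beta/\ell)(1-e^{-2})$, so equality holds. ∎

**Remark 3.** The same formulas give $|\mathcal R|\sim\ell\omega/2$ for the Neumann condition. They give $|\mathcal R|\sim(\ell\omega)^2/4$ for the commonly used condition $\partial_x^2v=0$, that is, $\partial_tv=\beta\partial_xv$.

## 5 Some examples

### 5.1 Problems without control

If $A$ is a single point, the jump term of (6) in direction $i$ is
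$$
\sum_{k\ge1}\frac1d\Big(1-\frac1d\Big)^{k-1}\Big(\frac{k\beta_i}{d\sigma_i}\Big)^2\Big(v\Big(t,x+\frac{d\sigma_i^2}{k\beta_i}\mathbf n_i\Big)-v(t,x)\Big).
$$
It depends on the dimension even when the coordinates are independent. Applied to $\delta_i^3$, it gives $\sigma_i^4/\beta_i$ for $d=1$, and $\frac{d\ln d}{d-1}\,\sigma_i^4/\beta_i$ for $d\ge2$.

### 5.2 The Ornstein–Uhlenbeck process

Take $\bar\Omega=[-1,1]^d$, $b=-x$, $\sigma=\sqrt\varepsilon\,\mathrm{Id}$ and $f=0$, and let $\Delta x=o(h)$. Assumption 1 holds exactly when $0<d\varepsilon<2$.

For quadratic $g$, Theorem 2 shows that the scheme converges on this fixed box to the solution on $\mathbf R^d$. For $g=\sum_ix_i^3$, that solution is
$$
u=\sum_i\Big(e^{-3t}x_i^3+\tfrac32\varepsilon e^{-t}(1-e^{-2t})\,x_i\Big).
$$
By Proposition 2, for small $\varepsilon$ the scheme converges to a different function, at a distance of exact order $\varepsilon^3$.

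### 5.3 Constant boundary policies do not suffice

Take $d=2$, the face $x_1=0$, and two controls with the same normal noise $\sigma$ and different normal drifts $\beta_a$. Choose $f_a=-2\sigma^4\ln2/\beta_a$. On the function $x_1^3$, the boundary Hamiltonian equals
$$
\inf_\alpha\mathbb E\big[2\sigma^4/B_1+f_{a_0}\big].
$$
Since $\mathbb E[1/\tau_1]=\ln2$, both constant policies give zero. Choosing the control by independent fair coin tosses gives a negative value, by the strict convexity of $B\mapsto1/B$ on the event $\tau_1\ge2$. The infimum in (6) therefore cannot be restricted to $A$.

## Appendix: proof of Proposition 1

We argue on a face of minimal dimension, as is done for stratified problems [1]. If $u\le v$ fails, then for some $\eta>0$ the function $\hat u=u-\eta/(T-t)$ satisfies
$$
m=\max_{[0,T)\times\bar\Omega}(\hat u-v)>0 .
$$
Every maximum point has $t>0$. Choose a face $\Gamma$ of minimal dimension among those that contain the space component of a maximum point.

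By Hahn's insertion theorem, on a metric space there is a continuous function between any upper semicontinuous function and any lower semicontinuous function above it. Choose a continuous $w$ with $\hat u-m\le w\le v$. We use $w+m+\eta/(T-t)$ in the subsolution inequality and $w$ in the supersolution inequality.

Let $(t,x,y)$ maximize
$$
\hat u(t,x)-v(t,y)-\frac{|x-y|^2}{2\gamma}\qquad\text{on }[0,T)\times\bar\Gamma\times\bar\Gamma .
$$
Then $\hat u(t,x)-v(t,y)\ge m$. As $\gamma\to0$, we have $|x-y|^2/\gamma\to0$, and along a subsequence $(t,x)$ converges to a maximum point of $\hat u-v$. By minimality this point lies in $(0,T)\times\Gamma$. So do $(t,x)$ and $(t,y)$ for small $\gamma$.

Apply the parabolic theorem of sums [6, Theorem 8.3] in the tangential variables. Its required bounds on time derivatives follow from the viscosity inequalities and (4). It yields limiting jets of $u$ and $v$ with the following properties:

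- their time components differ by $\eta/(T-t)^2$;
- both gradients equal $(x-y)/\gamma$;
- their Hessians $X,X'$ satisfy $X\xi\cdot\xi-X'\xi'\cdot\xi'\le3|\xi-\xi'|^2/\gamma$ for all $\xi,\xi'$.

For each policy, the local term for $u$ therefore exceeds that for $v$ by at most $C(|x-y|^2/\gamma+|x-y|)$.

For the jump terms we use $\hat u(t,x)-m\ge v(t,y)$. Their difference is at most
$$
\sum_{i\in I}\mathbb E\Big[\lambda_i(t,x)\big(w(t,x+\ell_i(t,x)\mathbf n_i)-v(t,y)\big)-\lambda_i(t,y)\big(w(t,y+\ell_i(t,y)\mathbf n_i)-v(t,y)\big)\Big].
$$
This tends to zero uniformly in the policy. Indeed, $w$ is uniformly continuous on compact sets, $\ell_i$ and $\lambda_i/\tau_i^2$ are bounded with uniform moduli of continuity, and $\mathbb E\tau_i^2<\infty$.

Subtracting the two viscosity inequalities gives $\eta/T^2\le o(1)$, a contradiction. If $\Gamma$ is a vertex, we double the time variable instead. There are then no derivative terms in $H_\Gamma$, and the same estimate applies by continuity in time. ∎
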